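# Finding One Element of the Winning Antichain in Concurrent Parameterized Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a concurrent parameterized game, Eve tries to reach a target without knowing how many opponents she faces. Whether she can do so is decidable in polynomial space. Bertrand, Bouyer and Staquet compute more: the antichain of all maximal sets of numbers of opponents that a single strategy defeats. Their algorithms give up the polynomial space bound.

We show that for non-deterministic arenas with periodic constraints, this bound cannot be recovered unless PSPACE = EXPTIME, even by an algorithm that returns only one element of the antichain, of its own choosing. For every fixed $0<\varepsilon<1/2$, it is EXPTIME-hard to tell whether all maximal winning sets at a vertex have density at least $1/2$ or all have density at most $\varepsilon$. Unless PSPACE = EXPTIME, no symbolic format with a polynomial-space membership test can always describe even one of these sets in polynomial size. Conversely, for semilinear constraints one element can be found in exponential time. Polynomial space suffices if the arena is deterministic or its constraints are finite unions of intervals.

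## 1 Introduction

**Parameterized verification.** A parameterized system should be correct for every number of agents. When it is not, one would like to know for which numbers it can be made correct. For a controller that does not know the number of agents, this question has several incomparable answers, because a strategy that handles some numbers may have to give up others. A natural goal is then a strategy whose set of handled numbers cannot be enlarged.

**Concurrent parameterized games.** Bertrand, Bouyer and Majumdar [2] model this situation by a finite arena whose edges constrain the number of opponents of a player, Eve. They prove that deciding whether she reaches a target against all numbers of opponents is PSPACE-complete, both for finite unions of intervals and for semilinear constraints. The latter arise when edges are labeled by regular languages.

Bertrand, Bouyer and Staquet [3] give fixed-point algorithms for the antichain $\mathsf W^\infty$ of maximal winning knowledge sets. They work with finite unions of intervals and note that their approach also covers semilinear sets. They also observe that it may need exponential space, since the antichain can be large. This leaves open whether size is the only obstacle. One could hope to return to polynomial space by asking for a single element, and perhaps by storing it in a better data structure.

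**Contributions.** We show that this hope fails unless PSPACE = EXPTIME. From any problem in EXPTIME we construct acyclic non-deterministic arenas, with periodic constraints written in unary, in which *every* maximal winning set at the initial vertex reveals the answer through its density (Theorem 4.4). We then obtain the following picture.

- For semilinear constraints, membership in some maximal winning set can be decided in exponential time. It can be decided in polynomial space if and only if PSPACE = EXPTIME. Unconditionally, it cannot be decided in quasi-polynomial time.
- Unless PSPACE = EXPTIME, there are games in which no maximal winning set has a polynomial-size description. This holds for each format whose membership test is in PSPACE, such as decision diagrams, Boolean circuits or quantified Boolean formulas.
- For deterministic arenas with semilinear constraints, and for arbitrary arenas with finite unions of intervals, polynomial space suffices.

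The proof has two parts. Section 3 builds a succinct downward-closed family whose maximal members all reveal the outcome of an exponentially long computation. Section 4 transfers such families to games, where a specific difficulty arises. The known way of storing bits in an arena uses dedicated numbers of opponents as memory cells, and a maximal winning set may simply omit those numbers. We therefore let the knowledge set supply its own memory. It is divided into zones that check one another along the arcs of a tournament, so that at most one zone escapes the check.

**Related work.** To our knowledge, the best published lower bound for finding an element of $\mathsf W^\infty$ is the PSPACE-hardness inherited from [2], whose gadget for quantified Boolean formulas we adapt. Antichains were used for games of imperfect information in [5], where deciding the winner is already EXPTIME-hard [11]. Multi-environment MDPs [14] and the games of Asta and Avni [1] also have a fixed hidden parameter, but list its values explicitly. Our algorithm for deterministic arenas maximizes the number of defeated values, an objective studied in [1].

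Hardness of all maximal solutions is different from hardness of the greedy one. The lexicographically first maximal independent set of a graph is P-complete [4], whereas some maximal independent set can be found in NC [8]. Karp, Upfal and Wigderson [7] prove a parallel lower bound for finding any maximal set, in a model where an oracle hides blocks of increasing capacities. We borrow their increasing capacities. As an arena hides nothing, our blocks are determined by a computation instead. They are recovered by list decoding in the style of Sudan, Trevisan and Vadhan [13], together with a recursive evaluation in the style of the sum-check protocol [9]. Lemma 4.2 uses the collision argument behind the leftover hash lemma [6].

## 2 Concurrent Parameterized Games

**Definition 2.1 (Parameterized arena [2]).** An *arena* consists of finite sets $V$ of vertices and $\Sigma$ of actions, and a *constraint* $\nabla(v,a,v')\subseteq\mathbb N_{>0}$ for all $v,v'\in V$ and $a\in\Sigma$. Action $a$ may lead from $v$ to $v'$ when the number of opponents lies in $\nabla(v,a,v')$. A *game* $\mathcal G$ is an arena with a target vertex $t$.

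For fixed $v$ and $a$, either the constraints $\nabla(v,a,v')$ are all empty, or they cover $\mathbb N_{>0}$, in which case $a$ is *enabled* at $v$. We assume that every vertex has an enabled action. The arena is *deterministic* if these constraints are pairwise disjoint for all $v$ and $a$. It is *acyclic* if its only cycles are loops on $t$ and on a losing sink $\bot$.

A *semilinear* constraint is a finite union of intervals and sets $b+p_1\mathbb N+\dots+p_r\mathbb N$, with numbers in binary. An *explicitly periodic* constraint is given by a modulus in unary and a list of residues. Such a constraint is semilinear, and it is the set of word lengths of a deterministic automaton of linear size. Lower bounds for explicitly periodic constraints therefore also apply to arenas labeled by regular languages.

**Knowledge game.** In position $(v,K)$, Eve chooses an enabled action $a$. Adam then chooses $v'$ with $K\cap\nabla(v,a,v')\ne\emptyset$, and the play moves to $(v',K\cap\nabla(v,a,v'))$. The set $K$ is *winning at $v$* if it is empty or Eve can force a visit to $t$ from $(v,K)$. Equivalently, one strategy in the arena reaches $t$ against every $k\in K$. Subsets of winning sets are winning. The antichain $\mathsf W^\infty$ of [3] consists of the pairs $(v,K)$ such that $K$ is a maximal winning set at $v$.

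**Theorem 2.2 ([2]).** *Deciding whether $\mathbb N_{>0}$ is winning at a given vertex is PSPACE-complete, both for finite unions of intervals and for semilinear constraints.*

Two numbers are in the same *atom* if they satisfy the same constraints. Whether $K$ is winning depends only on which atoms it meets. Hence every winning set is contained in a maximal one, and maximal winning sets are unions of atoms. Semilinear sets are ultimately periodic, with threshold and period of polynomial bit length. Thus maximal winning sets have a natural density, and we can compute a number $H$ of polynomial bit length such that every atom meets $[1,H]$.

A single maximal winning set may be too long to write down. We ask only for access to it.

**Definition 2.3 (Selector).** A *selector* for a class of games is a deterministic algorithm that takes a game $\mathcal G$ of the class, a vertex $v$ and a number $k$ in binary. For each $\mathcal G$ and $v$, the numbers $k$ that it accepts must form a maximal winning set at $v$.

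**Example 2.4.** For $i\in\{1,2\}$, let action $a_i$ lead from $v$ to $t$ if $k=i$, and to a vertex $x$ otherwise. If Eve's knowledge initially contains both $1$ and $2$, then her knowledge at $x$ records which action she played. This is how the reduction of [2] stores a bit.

Now let the only action at $x$ lead to $\bot$ if $k\in\{1,2\}$, and to $t$ otherwise. In effect, this demands that the bit have both values, so $\mathbb N_{>0}$ is losing at $v$. However, $\mathbb N_{>0}\setminus\{1\}$ and $\mathbb N_{>0}\setminus\{2\}$ are winning. Both maximal sets defeat the check by omitting a memory cell. ⌟

## 3 A family whose maximal members are all hard

### 3.1 Probe formulas

**Definition 3.1 (Probe formula).** A *probe formula* is a quantified formula $\Phi=Q_1w_1\cdots Q_Lw_L\,\psi$ over Boolean variables, whose last $m$ variables form the *address*. The matrix $\psi$ is a non-empty conjunction of non-empty clauses. Each literal is either of the form $w_\ell=b$ or the special literal $\mathsf{out}$.

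Given $D\subseteq\{0,1\}^m$, the literal $\mathsf{out}$ is true when the address is not in $D$. We write $\mathcal F(\Phi)$ for the family of sets $D$ that make $\Phi$ true.

This family is downward-closed, because $\mathsf{out}$ is never negated. We will describe probe formulas in a richer syntax. A *positive expression* is built from:

- tests on bound variables, and statements "$\omega\notin D$";
- the connectives $\wedge$ and $\vee$;
- the quantifiers $\exists$, $\forall$ and "for at least $N$", over bit strings of lengths given in unary.

The tests, the points $\omega\in\{0,1\}^m$ and the binary numbers $N$ are computed from the variables in scope by Boolean circuits. The next lemma is proved in Appendix A.

**Lemma 3.2.** *A closed positive expression can be translated in polynomial time into a probe formula defining the same family.*

We write $\mu(D)=|D|/2^m$ and $\mu(D\mid B)=|D\cap B|/|B|$.

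### 3.2 Blocks of increasing capacities

Fix a language $\Lambda\in$ EXPTIME and an input $I$. The tableau construction [10, Chapter 20] gives a circuit with $T=2^n$ gates, where $n$ is polynomial in $|I|$, with the following properties. The gates are numbered $0,\dots,T-1$, and each is a constant or the NAND of two earlier gates. The type and inputs of a gate are computable in polynomial time from $I$ and its number. Finally, if $\alpha_z$ denotes the value of gate $z$, then $\alpha_{T-1}=1$ exactly when $I\in\Lambda$. By padding, we may assume that $n\ge\max(|I|,6)$ and that $n$ exceeds any desired constant.

Let $\mathbb F$ be the field with $q=T^{16}$ elements, which can be constructed in time polynomial in $n$ [12]. Let $C=\{0,1\}^{2n}$, with bitwise addition, and let $\pi:\mathbb F\to C$ keep the first $2n$ bits. Put
$$\Omega=\mathbb F^n\times\mathbb F\times C,\qquad \delta=T^{-2}.$$
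We identify $\Omega$ with $\{0,1\}^m$, where $m=16n(n+1)+2n$, and gates with points of $\{0,1\}^n\subseteq\mathbb F^n$.

For $1\le i\le T$, let $y_i:\mathbb F^n\to\mathbb F$ be the multilinear polynomial with $y_i(z)=\alpha_z$ for gates $z<i$ and $y_i(z)=0$ for gates $z\ge i$. For $r\in C$, define the *block*
$$B_i(r)=\{(x,\lambda,\,r+\pi(\lambda y_i(x)))\mid x\in\mathbb F^n,\ \lambda\in\mathbb F\}.$$
For each $i$, these blocks partition $\Omega$ into $T^2$ parts of equal size.

**Definition 3.3.** Let $\mathcal F$ be the family of sets $D\subseteq\Omega$ that satisfy all of the following conditions:

- $P_i$, for $1\le i\le T$: there is $r\in C$ with $\mu(D\mid B_i(r))\le i\delta$;
- $P_{T+1}$: either $\alpha_{T-1}=1$ or $\mu(D)\le(T+1)\delta$.

By averaging over $r$, we have
$$\mu(D)\le i\delta\ \Longrightarrow\ P_i\qquad(1\le i\le T+1).\tag{1}$$

**Lemma 3.4.** *The family $\mathcal F$ contains every set of size at most $2^{2m/3}$. If $I\notin\Lambda$, every member has density at most $2/T$. If $I\in\Lambda$, every maximal member has density at least $1-1/T$.*

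*Proof.* The first claim follows from (1), as $2^{-m/3}\le\delta$. The second follows from $P_{T+1}$. For the third, let $D$ be maximal and choose a witness $r_i$ for each $P_i$ with $i\le T$. Adding a point outside $\bigcup_iB_i(r_i)$ preserves all conditions, so $D$ contains every such point. The union has density at most $T/T^2$. ∎

### 3.3 Reading gate values from a set

The definition of $\mathcal F$ refers to gate values, which a short formula has no evident way to compute. We will read them from $D$ itself. If $\mu(D)\le(i+1)\delta$, then $P_{i+1}$ holds by (1) and there is nothing to check. Otherwise, $P_i$ makes $D$ unusually sparse on a block of $y_i$, and this bias lets us decode $y_i$.

A *seed* is a triple $\xi=(u,u',\tau_0)\in\mathbb F^n\times\mathbb F^n\times\mathbb F^*$. For a gate $z$, it defines the curve
$$\gamma_{z,\xi}(\tau)=z+\frac{\tau}{\tau_0}(u-z)+\tau(\tau-\tau_0)u',$$
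which passes through $z$ at $0$ and through $u$ at $\tau_0$.

Choose $\xi$ uniformly. For each $z$ and each value of $\tau_0$, the coefficients of $\tau$ and $\tau^2$ are independent and uniform. So the curve is independent of $\tau_0$, and its points at $\tau\in\mathbb F^*$ are uniform and pairwise independent. For any $f:\mathbb F^n\to[0,1]$, Chebyshev's inequality and a union bound over the gates give
$$\Pr_\xi\Big[\exists z:\ \big|\mathbb E_{\tau\in\mathbb F^*}f(\gamma_{z,\xi}(\tau))-\mathbb Ef\big|>\delta/3\Big]\le\frac{9T}{\delta^2(q-1)}<\frac14.\tag{2}$$

Fix $1\le i\le T$. A univariate polynomial $g$ over $\mathbb F$ is *light* for a curve $\gamma$ and an element $r\in C$ if $\deg g\le2n$ and
$$\Pr_{\tau\in\mathbb F^*,\,\lambda\in\mathbb F}\big[(\gamma(\tau),\lambda,\,r+\pi(\lambda g(\tau)))\in D\big]\le(i+\tfrac13)\delta.$$

**Lemma 3.5.** *Suppose that $(\gamma(\tau),\lambda,c)\in D$ with probability at least $(i+\frac23)\delta$, for uniform $(\tau,\lambda,c)\in\mathbb F^*\times\mathbb F\times C$. Then for every $r$, at most $18T^6$ polynomials are light for $\gamma$ and $r$.*

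*Proof.* On this probability space, let $\chi$ be the indicator of $(\gamma(\tau),\lambda,c)\in D$, and let
$$\varphi_g=T^2\cdot\mathbf 1[c=r+\pi(\lambda g(\tau))]-1.$$
Then $\mathbb E[\varphi_g^2]\le T^2$. If $g$ is light, then $\mathbb E[\chi\varphi_g]\le(i+\frac13)\delta-(i+\frac23)\delta=-\delta/3$.

Distinct light polynomials $g,g'$ agree on at most $2n$ values of $\tau$. At any other value, $\pi(\lambda(g-g')(\tau))$ is uniform in $C$. Hence
$$\mathbb E[\varphi_g\varphi_{g'}]=T^2\Pr[\pi(\lambda(g-g')(\tau))=0]-1\le\frac{2nT^2}{q-1}\le\frac{\delta^2}{18}.$$
Suppose there are $N$ light polynomials. Summing over them and applying Cauchy–Schwarz gives
$$\frac{N^2\delta^2}{9}\le\mathbb E\Big[\chi\sum_g\varphi_g\Big]^2\le\mathbb E\Big[\Big(\sum_g\varphi_g\Big)^2\Big]\le NT^2+\frac{N^2\delta^2}{18}.$$
Thus $N\le18T^2/\delta^2=18T^6$. ∎

For a predicate $A$ on pairs of a gate and a bit, let $\mathsf{Gate}[A](z,b)$ state that one of the following holds:

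- $z$ is the constant $b$;
- $z$ has inputs $z',z''$, and there are bits $b',b''$ with $A(z',b')$, $A(z'',b'')$ and $b=\mathrm{NAND}(b',b'')$.

Given $i$, $r$, $\xi$ and $e\in\mathbb F$, let $\mathsf{Read}(z,b)$ state that some polynomial $g$ is light for $\gamma_{z,\xi}$ and $r$, and satisfies $g(0)=b$ and $g(\tau_0)=e$.

**Definition 3.6.** For $z<i$, the statement $\mathsf{Cert}_i(z,b)$ is the following. There is $r\in C$ such that, for at least half of the seeds $\xi$, there is $e\in\mathbb F$ with
$$\mathsf{Read}(z,b)\ \wedge\ \forall\zeta<i\ \exists b'\,\big(\mathsf{Read}(\zeta,b')\wedge\mathsf{Gate}[\mathsf{Read}](\zeta,b')\big).\tag{3}$$

**Lemma 3.7.** *Let $z<i\le T$.*

1. *If $P_i$ holds, then $\mathsf{Cert}_i(z,\alpha_z)$ holds.*
2. *If $\mu(D)>(i+1)\delta$ and $\mathsf{Cert}_i(z,b)$ holds, then $b=\alpha_z$.*

*Proof.* For the first item, let $r$ witness $P_i$, and put
$$f(x)=\Pr_\lambda[(x,\lambda,r+\pi(\lambda y_i(x)))\in D].$$
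Then $\mathbb Ef\le i\delta$. By (2), for more than half of the seeds, each polynomial $y_i\circ\gamma_{\zeta,\xi}$ is light for its curve and $r$. For $\zeta<i$, this polynomial takes the value $\alpha_\zeta$ at $0$ and the value $y_i(u)$ at $\tau_0$. So $e=y_i(u)$ makes $\mathsf{Read}(\zeta,\alpha_\zeta)$ true for all $\zeta<i$, which gives (3).

For the second item, let $r$ witness $\mathsf{Cert}_i(z,b)$. Apply (2) to $f(x)=\Pr_{\lambda,c}[(x,\lambda,c)\in D]$. With probability greater than $3/4$, all curves $\gamma_{\zeta,\xi}$ satisfy the hypothesis of Lemma 3.5.

The set of light polynomials of a curve is independent of $\tau_0$. Consider the event that some curve satisfying that hypothesis has two distinct light polynomials that agree at $\tau_0$. Its probability is at most
$$T\cdot\frac{(18T^6)^2}{2}\cdot\frac{2n}{q-1}\le\frac{648n}{T^3}<\frac14.$$
So for more than half of the seeds, on every curve $\gamma_{\zeta,\xi}$ a light polynomial is determined by its value at $\tau_0$.

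One of these seeds satisfies (3) for some $e$. For this seed and this $e$, each gate $\zeta$ has at most one bit $b'$ with $\mathsf{Read}(\zeta,b')$. By (3), such a bit exists for every $\zeta<i$, and these bits obey the gate equations. By induction on $\zeta$, they are the values $\alpha_\zeta$. In particular $b=\alpha_z$. ∎

### 3.4 A short formula for the family

For $1\le i\le T$, let $\mathsf{Entry}_i(z,b)$ state that either $z\ge i$ and $b=0$, or $z<i$ and $\mathsf{Gate}[\mathsf{Cert}_{i-1}](z,b)$. The inputs of a gate $z<i$ are smaller than $i-1$, so this is well defined. For $i=1$ no certificate is used, since gate $0$ is a constant.

For $x\in\mathbb F^n$ and $e\in\mathbb F$, let $\mathsf{Eval}_i(x,e)$ state that Eve wins the following game of $n$ rounds. The *current value* is initially $e$. In round $j$:

1. Eve names $e_0,e_1\in\mathbb F$ such that $(1-x_j)e_0+x_je_1$ equals the current value.
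2. Adam chooses a bit $z_j$, and the current value becomes $e_{z_j}$.

Eve wins if the final value is a bit $b$ with $\mathsf{Entry}_i(z,b)$, where $z=(z_1,\dots,z_n)$.

We can now restate the conditions without referring to $\alpha$:

- $P'_i$, for $1\le i\le T$: there is $r\in C$ such that, for at least a fraction $1-i\delta$ of the pairs $(x,\lambda)$, some $e$ satisfies $\mathsf{Eval}_i(x,e)$ and $(x,\lambda,r+\pi(\lambda e))\notin D$;
- $P'_{T+1}$: either $\mathsf{Cert}_T(T-1,1)$ holds, or at least a fraction $1-(T+1)\delta$ of $\Omega$ lies outside $D$.

**Lemma 3.8.** *A set $D$ belongs to $\mathcal F$ if and only if it satisfies $P'_1,\dots,P'_{T+1}$.*

*Proof.* Let $D\in\mathcal F$ and $i\le T$. By Lemma 3.7(1), $\mathsf{Entry}_i(z,y_i(z))$ holds for every gate $z$. Eve therefore wins $\mathsf{Eval}_i(x,y_i(x))$ by naming $e_b=y_i(z_1,\dots,z_{j-1},b,x_{j+1},\dots,x_n)$ in round $j$. This is legal by multilinearity. So $P_i$ yields $P'_i$. Lemma 3.7(1) also turns $P_{T+1}$ into $P'_{T+1}$.

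Conversely, we show that $P'_i$ implies $P_i$ for each $i$. By (1), we may assume $\mu(D)>i\delta$. By Lemma 3.7(2), $\mathsf{Cert}_{i-1}$ then certifies only true values. This settles the case $i=T+1$.

For $i\le T$, it follows that $\mathsf{Entry}_i(z,b)$ implies $b=y_i(z)$. Suppose that the current value before round $j$ differs from $y_i(z_1,\dots,z_{j-1},x_j,\dots,x_n)$. By multilinearity, one of $e_0,e_1$ is also wrong, and Adam can choose it. Hence $\mathsf{Eval}_i(x,e)$ implies $e=y_i(x)$, and the witness $r$ for $P'_i$ is a witness for $P_i$. ∎

**Proposition 3.9.** *Let $\Lambda\in$ EXPTIME and $\eta>0$. From an input $I$ one can compute in polynomial time a probe formula $\Phi$, with $L$ variables and an address length $m$ satisfying $2^m\ge(4L)^6$, such that:*

1. *$\mathcal F(\Phi)$ contains every set of size at most $2^{2m/3}$;*
2. *if $I\notin\Lambda$, every member of $\mathcal F(\Phi)$ has density at most $\eta$;*
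3. *if $I\in\Lambda$, every maximal member of $\mathcal F(\Phi)$ has density at least $1-\eta$.*

*Proof.* Treat $i$ as a universally quantified binary number. Lightness says that sufficiently many pairs $(\tau,\lambda)$ give a point outside $D$, so it is a positive expression. The statement $\mathsf{Cert}_i$ uses four copies of $\mathsf{Read}$ and no other certificate. The statement $\mathsf{Eval}_i$ uses $O(n)$ quantifiers and two copies of $\mathsf{Cert}_{i-1}$.

Thus $\forall i\,P'_i$ is a positive expression that can be written down in time polynomial in $n$. Apply Lemmas 3.2, 3.8 and 3.4. As $L$ is polynomial in $n$ and $m\ge n$, padding $n$ beyond a constant ensures both $2^m\ge(4L)^6$ and $2/T\le\eta$. ∎

## 4 From probe formulas to parameterized games

We now build a game in which no maximal winning set can avoid the family $\mathcal F(\Phi)$.

**Proposition 4.1.** *Fix an odd $s\ge3$ and $0<\eta<1$. Let $\Phi$ be a probe formula with $2^m\ge(4L)^6$, such that $\mathcal F(\Phi)$ contains every set of size at most $2^{2m/3}$. One can compute in polynomial time an acyclic game with explicitly periodic constraints and a vertex $v_0$, with the following property.*

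*There is a periodic map $\kappa:\mathbb N_{>0}\to\mathbb Z_s\times\{0,1\}^m$ whose distribution over a period is within total variation distance $\eta$ of uniform. Every maximal winning set at $v_0$ has the form $\kappa^{-1}\big(\bigcup_j\{j\}\times D_j\big)$, where:*

1. *at most one of the sets $D_j$ lies outside $\mathcal F(\Phi)$;*
2. *at least $(s+1)/2$ of them are maximal members of $\mathcal F(\Phi)$ or equal to $\{0,1\}^m$.*

### 4.1 Finding memory in a knowledge set

Let $R$ be the power of two with $2L\le R<4L$, and let $M=6\log_2R$, so that $M\le m$. Cut each $\omega\in\{0,1\}^m$ into $\lceil m/M\rceil$ chunks $\omega^{(\beta)}$ of at most $M$ bits. After padding with zeros, view each chunk as an element of the field with $2^M$ elements.

A *hash* $h$ is given by a chunk index $\beta$ and an element $\lambda$ of this field. It maps $\omega$ to the first $\log_2R$ bits of $\lambda\,\omega^{(\beta)}$. There are at most $mR^6$ hashes. A set $D\subseteq\{0,1\}^m$ is *rich* if some hash takes all $R$ values on $D$. The next lemma is proved in Appendix B.

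**Lemma 4.2.** *Every set of size greater than $2^{2m/3}$ is rich.*

Choose distinct primes $p_\beta>\max(s,m2^M/\eta)$ of polynomial magnitude, one for each chunk. The *zone* of a number $k$ is $k\bmod s$. Its *address* $\mathrm{ad}(k)\in\{0,1\}^m$ has as chunk $\beta$ the low-order bits of $k\bmod p_\beta$. Let $\kappa(k)=(k\bmod s,\mathrm{ad}(k))$.

By the Chinese remainder theorem, $\kappa$ is onto, and the zone and the chunks are independent over a period. The zone is uniform, and chunk $\beta$ is within distance $2^M/p_\beta\le\eta/m$ of uniform. So $\kappa$ has the required distribution.

Write $Y_j$ for the set of numbers in zone $j$, and put $D_j(K)=\mathrm{ad}(K\cap Y_j)$.

### 4.2 Checking one zone with the memory of another

Fix distinct zones $j,j'$ and a hash $h$. For each of the $R$ hash values $\nu$, define the *cell*
$$Z_\nu=\{k\in Y_{j'}\mid h(\mathrm{ad}(k))=\nu\}.$$
Name $2L$ of the cells $Z_{\ell,b}$, for $1\le\ell\le L$ and $b\in\{0,1\}$. If $w_\ell$ is not an address variable, let $E_{\ell,b}=Z_{\ell,b}$. Otherwise, let $E_{\ell,b}$ consist of $Z_{\ell,b}$ and all $k\in Y_j$ whose address bit corresponding to $w_\ell$ differs from $b$.

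For a set $Z$, let $\mathsf{test}(Z)$ be an action that leads to $\bot$ if $k\in Z$, and to $t$ otherwise. It wins exactly when Eve's knowledge is disjoint from $Z$.

The component $\mathcal C(j,j',h)$ has the following vertices. Edges without a stated constraint carry $\mathbb N_{>0}$.

- The entry vertex offers $\mathsf{test}(Z_\nu)$ for every $\nu$, and an action leading to $v_1$.
- For $1\le\ell\le L$, the vertex $v_\ell$ has successors $v_{\ell,0}$ and $v_{\ell,1}$. They are reached by two different actions if $w_\ell$ is existential, and by one non-deterministic action if it is universal.
- The only action at $v_{\ell,b}$ leads to $t$ if $k\in E_{\ell,b}$, and to $v_{\ell+1}$ otherwise.
- The only action at $v_{L+1}$ leads non-deterministically to one vertex for each clause.
- A clause vertex offers $\mathsf{test}(Z_{\ell,b})$ for each of its literals $w_\ell=b$. It also offers $\mathsf{test}(Y_j)$ if it contains $\mathsf{out}$.

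Every constraint depends only on $k$ modulo $s$ and at most two of the primes. It is therefore explicitly periodic with polynomial size.

**Lemma 4.3.** *A set $K$ is winning at the entry of $\mathcal C(j,j',h)$ if and only if $h$ misses a value on $D_{j'}(K)$ or $D_j(K)\in\mathcal F(\Phi)$.*

*Proof.* If $h$ misses $\nu$, then $\mathsf{test}(Z_\nu)$ wins. Otherwise $K$ meets every cell, all tests at the entry lose, and Eve must move to $v_1$.

If values $b_1,\dots,b_\ell$ have been chosen and the play has reached $v_{\ell+1}$, the knowledge is $K\setminus\bigcup_{l\le\ell}E_{l,b_l}$. The cells are pairwise disjoint and avoid $Y_j$, so this set contains the non-empty set $K\cap Z_{l,1-b_l}$ for each $l\le\ell$. Adam can therefore always avoid the edges to $t$ from the vertices $v_{\ell,b}$. Every universal choice and every clause remains available to him.

At a clause vertex, $\mathsf{test}(Z_{\ell,b})$ wins exactly when $b=b_\ell$. The remaining numbers of zone $j$ are those of $K\cap Y_j$ that have the chosen address. So $\mathsf{test}(Y_j)$ wins exactly when this address is outside $D_j(K)$. The game from $v_1$ is thus the evaluation game of $\Phi$ on $D_j(K)$. ∎

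### 4.3 A tournament of zones

One component is not enough, as a winning set could leave zone $j'$ empty and fill zone $j$. Two zones that check each other fail in the same way. We use the regular tournament on $\mathbb Z_s$, which has an arc $j\to j'$ when $j'-j\in\{1,\dots,(s-1)/2\}$ modulo $s$.

*Proof of Proposition 4.1.* The vertex $v_0$ has a single action. For every $k$, it leads non-deterministically to the entries of all components $\mathcal C(j,j',h)$, where $j\to j'$ is an arc and $h$ is a hash. This game can be constructed in polynomial time. By Lemma 4.3, a set $K$ is winning at $v_0$ exactly when the sets $D_j=D_j(K)$ satisfy
$$\text{for every arc }j\to j':\qquad D_{j'}\text{ is rich}\ \Longrightarrow\ D_j\in\mathcal F(\Phi).\tag{4}$$

Let $K$ be maximal. Since (4) depends only on $\kappa(K)$, we have $K=\kappa^{-1}(\kappa(K))$. Since $\kappa$ is onto, no $D_j$ can be enlarged while preserving (4).

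Call a zone $j$ *bad* if $D_j\notin\mathcal F(\Phi)$. Such a set has more than $2^{2m/3}$ elements, so it is rich by Lemma 4.2. Two bad zones would violate (4) on the arc between them. This proves the first item.

If no zone is bad, then enlarging any $D_j$ within $\mathcal F(\Phi)$ preserves (4). Hence all the sets $D_j$ are maximal members.

If $j$ is the unique bad zone, then (4) holds on all arcs that do not leave $j$. On the remaining arcs, it says that the sets of the out-neighbors of $j$ are not rich. Enlarging $D_j$ thus preserves (4), so $D_j=\{0,1\}^m$. Enlarging the set of an in-neighbor of $j$ within $\mathcal F(\Phi)$ also preserves (4). So the sets of all $(s-1)/2$ in-neighbors are maximal members. This proves the second item. ∎

Together, Propositions 3.9 and 4.1 give our main result.

**Theorem 4.4.** *Let $\Lambda\in$ EXPTIME and $0<\varepsilon<1/2$. From an input $I$ one can compute in polynomial time an acyclic non-deterministic game with explicitly periodic constraints, and a vertex $v_0$, such that:*

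- *if $I\in\Lambda$, every maximal winning set at $v_0$ has density at least $1/2$;*
- *if $I\notin\Lambda$, every maximal winning set at $v_0$ has density at most $\varepsilon$.*

*Proof.* Apply both propositions with an odd $s\ge2/\varepsilon$ and $\eta=1/(4s)$. The density of a maximal winning set is within $\eta$ of $\frac1s\sum_j\mu(D_j)$. If $I\in\Lambda$, it is at least
$$\frac{s+1}{2s}(1-\eta)-\eta\ \ge\ \frac12+\frac1{2s}-2\eta\ =\ \frac12.$$
If $I\notin\Lambda$, it is at most $1/s+2\eta\le\varepsilon$. ∎

## 5 Consequences for symbolic algorithms

### 5.1 Upper bounds

**Proposition 5.1.** *Games with semilinear constraints have an exponential-time selector. There is a polynomial-space selector for the deterministic ones, and one for games whose constraints are finite unions of intervals.*

*Proof.* Let $d$ be the number of distinct constraints. Membership in a semilinear constraint is in NP. We can therefore replace $k$, in polynomial space, by the least element of its atom, which is at most $H$.

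*General case.* For a union $K$ of atoms, at most $|V|2^d$ positions of Eve are reachable from $(v,K)$. We can thus test in exponential time whether $K$ is winning. Start from $\emptyset$, scan the at most $H$ atoms in a fixed order, and add each atom that keeps the set winning. By downward closure, the result is maximal.

*Finite unions of intervals.* There are polynomially many atoms, and any union $K$ of them consists of polynomially many intervals. To test $K$, add a fresh vertex that leads to $v$ for $k\in K$ and to $t$ otherwise, and apply Theorem 2.2. The greedy procedure then runs in polynomial space.

*Deterministic arenas.* Along a play, the knowledge changes at most $d$ times. A memoryless winning strategy in the knowledge game repeats no position before reaching $t$. Hence every winning set can be won within $N=|V|(d+1)$ steps.

For a strategy $\sigma$ in the arena, let $K_\sigma$ be the set of numbers whose unique play from $v$ reaches $t$ within $N$ steps. Each $K_\sigma$ is a winning union of atoms, and every winning set is contained in some $K_\sigma$. Since every atom meets $[1,H]$, a strategy that maximizes $|K_\sigma\cap[1,H]|$ yields a maximal winning set.

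Define the value of a history $\rho$ as follows. If $\rho$ ends in $t$, it is the number of $k\le H$ consistent with $\rho$. Otherwise, it is $0$ if $\rho$ has $N$ steps, and
$$\mathrm{val}(\rho)=\max_{a\text{ enabled}}\ \sum_{v'}\mathrm{val}(\rho\,a\,v')$$
if it has fewer. By determinism, the histories $\rho\,a\,v'$ partition the numbers consistent with $\rho$. So always playing the first maximizing action is optimal. Values are computable in polynomial space by depth-first recursion. The selector simulates this strategy against $k$ for $N$ steps and accepts if it reaches $t$. ∎

For finite unions of intervals, testing all unions of atoms in turn even lists the whole of $\mathsf W^\infty$ in polynomial working space. In that setting, the exponential space of [3] can be avoided in principle.

### 5.2 Lower bounds

A *format* assigns a subset of $\mathbb N_{>0}$ to each string, called its *description*. We require only that, given a description and a number in binary, membership is decidable in polynomial space.

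**Theorem 5.2.** *The following statements are equivalent.*

1. *PSPACE = EXPTIME.*
2. *Games with semilinear constraints have a polynomial-space selector.*
3. *Acyclic games with explicitly periodic constraints have a polynomial-space selector.*
4. *There are a format and a polynomial $p$ such that, at every vertex of every acyclic game $\mathcal G$ with explicitly periodic constraints, some maximal winning set has a description of length at most $p(|\mathcal G|)$.*

*Proof.* Proposition 5.1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. For $3\Rightarrow4$, let the pair $(\mathcal G,v)$ describe the set accepted by the selector.

Assume 4, and let $\Lambda\in$ EXPTIME. On input $I$, build the game $\mathcal G$ of Theorem 4.4 with $\varepsilon=1/4$. Let $P$ be the product of its moduli. This number has polynomial bit length, and it is a period of every maximal winning set.

Enumerate all descriptions of length at most $p(|\mathcal G|)$. Accept if one of them describes a set $K$ such that $K\cap[1,P]$ has at least $P/2$ elements and is winning at $v_0$. This takes polynomial space. Indeed, the arena is acyclic, so the knowledge game can be searched depth-first, and the emptiness of a knowledge set can be tested by scanning $[1,P]$.

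If $I\in\Lambda$, the maximal winning set provided by 4 passes the test. If $I\notin\Lambda$, every winning subset of $[1,P]$ lies in a maximal winning set, and so has at most $P/4$ elements. Hence $\Lambda\in$ PSPACE. ∎

Statement 4 does not ask for the description to be computable. If PSPACE ≠ EXPTIME, short descriptions do not exist at all. The following time bound needs no assumption.

**Corollary 5.3.** *No selector for games with semilinear constraints runs in quasi-polynomial time.*

*Proof.* Suppose that one does. For finite unions of intervals, $\mathbb N_{>0}$ is winning exactly when the selector accepts a representative of each of the polynomially many atoms. By Theorem 2.2, every problem in PSPACE is then solvable in quasi-polynomial time. By padding, so is every problem solvable in quasi-polynomial space.

On the games of Theorem 4.4, counting the accepted numbers in one period takes quasi-polynomial space. So all of EXPTIME is solvable in quasi-polynomial time, contradicting the time hierarchy theorem. ∎

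## 6 Conclusion

Finite unions of intervals and semilinear sets give the same complexity for deciding the winner of a concurrent parameterized game. Unless PSPACE = EXPTIME, they differ as soon as one asks for an element of the winning antichain. For non-deterministic arenas with periodic constraints, neither a free choice of the element nor a change of symbolic format restores polynomial space.

Our arenas use polynomially many non-deterministic choices along a play. We do not know whether a bounded number suffices, nor whether the constant $1/2$ in Theorem 4.4 can be replaced by $1-\varepsilon$.

## A Details on Section 3

*Proof of Lemma 3.2.* Consider the usual evaluation game, in which Eve resolves $\vee$ and $\exists$, and Adam resolves $\wedge$ and $\forall$. To evaluate "at least $N$ strings $y\in\{0,1\}^\ell$ satisfy $\theta(y)$", the players maintain a prefix, initially empty, and a claimed count, initially $N$.

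- If the count is $0$, Eve wins.
- Otherwise, if the prefix is a complete string $y$, Eve loses when the count exceeds $1$. When it equals $1$, the game continues with $\theta(y)$.
- Otherwise, Eve writes the count as a sum $N_0+N_1$ of non-negative integers. Adam appends a bit $b$ to the prefix, and the count becomes $N_b$.

By induction on the number of missing bits, Eve wins exactly when the count is at most the number of completions satisfying $\theta$.

Every play of the whole game uses polynomially many bits. It ends with a win, a loss, or a single statement "$\omega\notin D$". Pad the game so that the players alternate single bits for a fixed polynomial number of rounds. Bits played out of turn or after the end are ignored, and a malformed move loses for its author. A circuit constructible in polynomial time maps the transcript to its verdict (*win*, *lose* or *probe*) and to a point $\omega$, which is arbitrary for the first two verdicts.

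Quantify the transcript bits in order. Then quantify existentially one variable for each gate of this circuit, followed by $m$ address variables. Add clauses stating that the gates are evaluated correctly, that the address equals $\omega$, and that the verdict is not *lose*. Finally, add the clause "the verdict is *win*, or $\mathsf{out}$". The resulting probe formula is true exactly when Eve wins the evaluation game. ∎

## B Details on Section 4

*Proof of Lemma 4.2.* There are at most $2m/M$ chunks. If each takes fewer than $R^2$ values on $D$, then $|D|\le R^{4m/M}=2^{2m/3}$. So some chunk takes a set $S$ of at least $R^2$ values.

Choose $\lambda$ uniformly, and choose $x,x'\in S$ uniformly and independently. If $x\ne x'$, then $\lambda(x-x')$ is uniform. The hash values of $x$ and $x'$ therefore coincide with probability at most
$$\frac1{|S|}+\frac1R\le\frac1{R^2}+\frac1R<\frac1{R-1}.$$
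Some fixed $\lambda$ also has collision probability below $1/(R-1)$. A distribution on at most $R-1$ values has collision probability at least $1/(R-1)$. Hence this hash takes all $R$ values on $D$. ∎
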